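# The Exact Step Size Window for Simultaneous Hard Thresholding Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Simultaneous Hard Thresholding Pursuit (SHTP) recovers a matrix with $k$ nonzero rows from $m$ linear measurements of each of its $l$ columns. We ask which step sizes make the algorithm converge when $l$ is large, and give an exact answer for Gaussian measurements under proportional growth. Inside an explicit window of step sizes, SHTP converges linearly from every starting point and is stable under arbitrary noise. This holds for any fixed signal whose rows have incoherent directions, whatever their norms, and for random sign signals with a large fixed $l$. Below the window the algorithm can be trapped forever, and above it the linear rate is lost to oscillation. For the customary unit step size, the phase transition is $k/m=(3-\sqrt5)/2$ at every undersampling ratio. The step size $m/(m-k)$ always lies in the window and raises the transition to $k/m=1$. Exact limiting transitions from the zero initialization are also obtained for two signal ensembles.**

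***Index Terms*—Compressed sensing, hard thresholding pursuit, multiple measurement vectors, joint sparsity, phase transitions, step size**

## I. Introduction

### A. Step Sizes in Joint Sparse Recovery

In the multiple measurement vector (MMV) problem, a matrix $X\in\mathbb R^{n\times l}$ with at most $k$ nonzero rows is observed through $Y=AX+E$. The matrix $A\in\mathbb R^{m\times n}$ is known, $k<m<n$, and $E$ is noise. SHTP [2], [3] estimates $X$ by repeating three operations: a gradient step of size $\omega$, selection of the $k$ largest rows, and a least squares fit on those rows.

Blanchard, Cermak, Hanle, and Jing [1] observed that the recovery region of SHTP grows with $l$. They also found that the choice $\omega=1$ falls further behind a normalized step size as $l$ grows. Their guarantees do not depend on $l$ and so explain neither effect. Moreover, the normalized step size of [1, Algorithm 2] is computed from the gradient on the current support. That gradient vanishes after an exact least squares fit, so in exact arithmetic the rule reads $0/0$ from the second iteration on.

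This suggests a question which does not appear to have been considered. *When many measurement vectors are available, exactly which step sizes make SHTP converge?*

### B. Prior Art and Contributions

For Gaussian matrices, the restricted isometry analyses of hard thresholding in [1], [4] require $k/m$ to be of order $10^{-3}$. The closest predecessor of the present analysis is that of Cartis and Thompson [5]. They obtained better lower bounds on the phase transition of iterative hard thresholding with $l=1$ by taking the signal independent of $A$. We borrow their strategy of studying the least squares fit on every incorrect support and taking a union bound.

The averaging of row norms over many channels was exploited by Gribonval et al. [6] for thresholding and orthogonal matching pursuit, and by Eldar and Rauhut [7] for convex relaxation. Rank aware algorithms [8]–[11] use the column space of $Y$ explicitly. Exact phase transitions are known for convex programs and approximate message passing [12], [13]. To our knowledge, no exact transition in the proportional regime has been published for SHTP or its single vector version.

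This article provides:

- a stable, linear convergence guarantee for an explicit window of step sizes, which is nonempty for every $k/m<1$ (Section II-C);
- a matching converse at both ends of the window (Section III-A);
- exact limiting transitions from the zero initialization, for the test ensemble of [1] and for that ensemble with one row amplified (Section III-B).

The factor $m/(m-k)$ is familiar as the degrees-of-freedom adjustment of the debiased Lasso [14], [15]. Its role here is to place the selected and unselected rows on the same scale.

### C. Organization

Section II describes the algorithm and states the recovery guarantee. Section III shows that the guarantee is sharp and compares the resulting phase transitions. The theorems are proved in Appendix A.

## II. Recovery Guarantees

### A. Notation

All matrices are real. The $i$th row of $Z$ is $Z_{(i)}$, and $Z_{(F)}$ is the restriction of $Z$ to the rows in $F$. The other rows are set to zero, or deleted when dimensions require it. The columns of $A$ are $a_i$, and $A_S$ consists of the columns indexed by $S$. The orthogonal projection onto the complement of the range of $A_S$ is $P_S^\perp$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$.

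The signal $X$ is supported in a set $T$ with $|T|=k$, and $x_i=\|X_{(i)}\|_2$. Both $X$ and $T$ are fixed independently of $A$, whose entries are i.i.d. $\mathcal N(0,1/m)$. We let
$$(m/n,\;k/m)\to(\delta,\rho)\in(0,1)^2 .$$
The number $l$ may be fixed or may grow. The step size may depend on $n$ provided it has a positive finite limit, also written $\omega$. An event has *overwhelming probability* if it fails with probability exponentially small in $n$, uniformly over the signals under discussion.

If all rows of $X$ are parallel, the problem reduces to $l=1$. Some hypothesis on the rows is therefore needed.

**Definition 1.** *The signal $X$ is* $\gamma$-diverse *if at least one of the following holds:*

*(D1) $|\langle X_{(i)},X_{(i')}\rangle|\le\gamma\,x_ix_{i'}$ for all $i\ne i'$;*

*(D2) $\|X\|_2^2\le\gamma k\min_{i\in T}x_i^2$.*

*It is* $\gamma$-flat *if it satisfies (D2) and $x_i=1$ for all $i\in T$.*

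Condition (D1) places no restriction on the row norms, and allows fewer than $k$ nonzero rows.

The *sign ensemble* used in [1] has independent random signs on the rows in $T$; we scale them to $\pm l^{-1/2}$. With overwhelming probability it is $\gamma$-flat for $\gamma=C/\min\{k,l\}$, where $C$ is absolute [16, Theorem 4.4.5]. By Hoeffding's inequality, it also satisfies (D1) with probability at least $1-1/k$ once $l\ge6\gamma^{-2}\log k$.

### B. The Algorithm

**Algorithm 1 (SHTP).** Given $X^0$, repeat for $j=1,2,\dots$:

1. Let $T^j$ index the $k$ rows of $X^{j-1}+\omega A^*(Y-AX^{j-1})$ of largest $\ell_2$ norm, breaking ties arbitrarily.
2. Let $X^j$ minimize $\|Y-AZ\|_F$ over all $Z$ supported in $T^j$.

We say that SHTP is *started from $S$* if $T^0=S$ and $X^0$ is the least squares fit on $S$.

The following picture, made precise in Lemma 3, motivates the results. Suppose the current support is $S$, and put
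$$\sigma^2=\frac{\|X_{(T\setminus S)}\|_F^2}{m-k},\qquad \tau=\omega(1-\rho).$$
The squared norm of row $i$ in step 1 is typically near $x_i^2+\sigma^2$ when $i\in S$, and near $\tau^2(x_i^2+\sigma^2)$ when $i\notin S$. If $\tau<1$, false rows already in $S$ have an advantage over true rows outside it. If $\tau>1$, false rows outside $S$ have an advantage over true rows inside it.

### C. Sufficient Conditions on the Step Size

Define
$$\kappa=\frac{\min\{\rho,\ \delta^{-1}-\rho\}}{1-\rho},\qquad 
\mu_\star^2=\kappa\,\max\Big\{\frac1{\tau^2}-1,\ \frac{\tau^2-1}{2}\Big\}.\tag{1}$$
The inequality $\mu_\star<1$ describes the *step size window*
$$\frac{\kappa}{1+\kappa}<\omega^2(1-\rho)^2<1+\frac2\kappa .\tag{2}$$

**Theorem 1 (Stable Recovery).** *Suppose $\mu_\star<\mu<1$. There are $\gamma>0$ and $C$, depending only on $\delta,\rho,\omega,\mu$, such that the following holds for each $\gamma$-diverse $X$. With overwhelming probability, for every $E$, every $X^0$, and every $j\ge1$,*
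$$\|X^j-X\|_F\le C\mu^j\|X\|_F+C\|E\|_F.\tag{3}$$

The noise may depend on $A$. A signal which is not row sparse is therefore covered by applying the theorem to $X_{(T)}$, with noise $AX_{(T^c)}+E$.

Suppose $E=0$. Once the bound in (3) is below the smallest nonzero row norm, $T^j$ contains the support of $X$ and the least squares fit is exact. This gives the following statement.

**Corollary 1 (Exact Recovery).** *In the setting of Theorem 1, let $E=0$ and $\nu=\min_{x_i>0}x_i/\|X\|_F$. Then $X^j=X$ whenever $C\mu^j<\nu$.*

The step size $\omega=m/(m-k)$ gives $\mu_\star=0$. With this choice, both results apply at every $(\delta,\rho)\in(0,1)^2$ and for every $\mu\in(0,1)$.

## III. Phase Transitions

### A. Convergence from Every Starting Point

**Theorem 2 (Converse).** *Suppose $\mu_\star>1$ and $E=0$. There are $c,\gamma_0>0$, depending only on $\delta,\rho,\omega$, such that the following holds for each $\gamma$-flat $X$ with $\gamma\le\gamma_0$. There is a set $S$, independent of $A$, such that with overwhelming probability SHTP started from $S$ satisfies*
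$$\|X^j-X\|_F\ge c\|X\|_F$$

*(i) for all $j$, if $\tau<1$;*

*(ii) for all $j\le c/\gamma$, if $\tau>1$.*

For the sign ensemble, the delay in (ii) is at least a constant multiple of $\min\{k,l\}$ iterations. Taking $l$ large shows that no choice of $\gamma$, $C$, and $\mu<1$ can make Theorem 1 true when $\mu_\star>1$. Thus (2) is, up to its endpoints, the exact range of step sizes for which (3) holds.

When $k\le n/2$, the window does not depend on $\delta$:
$$\frac{\sqrt\rho}{1-\rho}<\omega<\frac{1}{1-\rho}\sqrt{\frac{2-\rho}{\rho}} .$$

TABLE I. The step size window when $\delta\rho\le1/2$.

| $\rho$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| Lower end | 0.35 | 0.78 | 1.41 | 2.79 | 9.49 |
| $1/(1-\rho)$ | 1.11 | 1.43 | 2.00 | 3.33 | 10.00 |
| Upper end | 4.84 | 3.40 | 3.46 | 4.54 | 11.06 |

**Corollary 2 (Unit Step Size).** *Let $\omega=1$ and $E=0$. Draw $X$ from the sign ensemble with $l$ sufficiently large in terms of $(\delta,\rho)$. If*
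$$\rho<\frac{3-\sqrt5}{2}=0.3819\ldots,$$
*then with overwhelming probability SHTP recovers $X$ from every starting point. If $\rho>(3-\sqrt5)/2$, then with overwhelming probability there is a starting point from which it never does.*

Equivalently, the number $m-k$ of surplus measurements must exceed $k$ times the golden ratio.

### B. Weak Phase Transitions from the Zero Initialization

Theorem 1 covers $X^0=0$, but particular signals can do better from that starting point. Put
$$\kappa_0=\frac{\rho(1-\delta\rho)}{1-\rho}.$$

**Theorem 3 (Zero Initialization).** *Let $X^0=0$ and $E=0$. Let $X$ be $\gamma$-flat, with $\gamma$ sufficiently small in terms of $\delta,\rho,\omega$.*

*(i) For every $\rho<1$ and $\omega>0$, SHTP recovers $X$ with overwhelming probability.*

*(ii) Suppose $\tau<1$, and multiply one nonzero row of $X$ by a factor $\Lambda$ which is sufficiently large in terms of $X$ and the dimensions. With overwhelming probability, SHTP recovers the new signal if $\kappa_0(\tau^{-2}-1)<1$, and never recovers it if $\kappa_0(\tau^{-2}-1)>1$.*

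By (i), the weak transition of SHTP on the sign ensemble tends to $\rho=1$ as $l\to\infty$, for any fixed step size. The first thresholding finds almost all of the support, so this ensemble eventually conceals the effect of the step size.

A single dominant row removes that advantage. For $\omega=1$, the transition in (ii) is the solution of
$$\rho^2(2-\rho)(1-\delta\rho)=(1-\rho)^3.\tag{4}$$
It increases from $0.3819\ldots$ as $\delta\to0$ to $0.4450\ldots$ as $\delta\to1$. Amplifying a row preserves (D1). Hence, once $l$ is a large multiple of $\log k$, the step size $m/(m-k)$ recovers the same amplified sign signal at any given $\rho<1$.

### C. Comparison to Other Algorithms

The limiting transition reported for $\ell_{2,1}$ minimization as $l\to\infty$ is $m/n=2(k/n)-(k/n)^2$ [12], [13]. In the present coordinates this is $\rho=1/(1+\sqrt{1-\delta})$, which lies between $1/2$ and $1$. The transition of SHTP in Section III-A is below this curve with the unit step, and above it with the step $m/(m-k)$, at every $\delta$.

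Other methods can also approach $\rho=1$. MUSIC does so when $X$ has rank $k$, and its greedy extensions treat lower ranks [8]–[11]. The message passing algorithm of Dey and Donoho [13] does so as $l\to\infty$, in the sense of state evolution. Theorem 1 reaches this limit by changing one scalar in SHTP, with no subspace estimation. It also gives finite termination and stability under adversarial noise, with constants that under (D1) do not depend on the row norms.

## IV. Conclusion

For diverse signals, the step sizes which give SHTP a dimension-free linear rate from every starting point form the window (2). The unit step leaves this window at $\rho=(3-\sqrt5)/2$, while $m/(m-k)$ never leaves it.

Three matters are not settled here. The constant $\gamma$ is not explicit, so the results do not locate the transitions for small $l$. Above the window we prove a long delay, not permanent failure. Finally, for $\omega=1$ and $X^0=0$, the worst case over all diverse signals is only shown to lie between $(3-\sqrt5)/2$ and the solution of (4). These two bounds agree as $\delta\to0$.

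## Appendix A: Proofs

Put $q=m-k$ and $s_\star=\min\{k,n-k\}$, so that $s_\star/q\to\kappa$. Within a single iteration, $\tau$ denotes $\omega q/m$, which converges to the value used above. We assume throughout that $n$ is large. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\delta,\rho,\omega$, and may change from line to line.

For $|S|=k$, define $W_S\in\mathbb R^{n\times m}$ by
$$(W_S)_{(S)}=A_S^\dagger,\qquad (W_S)_{(i)}=\frac mq\,a_i^*P_S^\perp\quad(i\notin S).$$
Also set $W_\emptyset=A^*$. The columns of $N_S=W_SA-I$ indexed by $S$ vanish. With $Z=X_{(T\setminus S)}$, it follows that
$$V:=W_SY=X+N_SZ+W_SE.\tag{5}$$
The least squares fit on $S$ is $V_{(S)}$. The next iteration of SHTP selects the $k$ largest of the numbers $w_iv_i$, where
$$v_i=\|V_{(i)}\|_2,\qquad w_i=1\ \ (i\in S),\qquad w_i=\tau\ \ (i\notin S).\tag{6}$$

### A. Technical Lemmas

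**Lemma 1.** *For suitable constants, the event*
$$\Omega=\{\|A\|_2\le C,\ \ \sigma_{\min}(A_Q)\ge c\ \text{ for all }|Q|=k+1\}$$
*has overwhelming probability. Let $|S|\in\{0,k\}$, and let $K(A)$ be one of $P_S^\perp A$, $W_S$, $N_S$, $W_SW_S^*$. Then $\mathbb E\|K\|_F^4\le n^C$, and for $A,A'\in\Omega$,*
$$\|K(A)\|_2\le C,\qquad \|K(A)-K(A')\|_F\le C\|A-A'\|_F.$$

*Proof:* The bound on $\|A\|_2$ is standard [16, Theorem 4.4.5]. For $|Q|=k+1$ and $t\ge1$, [17, Proposition 10.4] gives
$$\mathbb P\big(\|A_Q^\dagger\|_2\ge3mt/q\big)\le t^{-q}.$$
A large constant $t$ permits a union bound over all $Q$. The same tail bounds give the moment estimate.

On $\Omega$, the matrices $A$, $A_S$, and $(A_S^*A_S)^{-1}$ are bounded in spectral norm and Lipschitz in Frobenius norm. For the inverse, use $G^{-1}-H^{-1}=G^{-1}(H-G)H^{-1}$. Both properties pass to sums and products. ∎

**Lemma 2.** *Let $f(A)$ be real valued and $C$-Lipschitz on $\Omega$. Suppose that, for some number $f_0$, the difference $f-f_0$ is bounded by $n^C$ both on $\Omega$ and in $L^4$. Then for $t\ge C'/\sqrt n$,*
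$$\mathbb P\big(\Omega\cap\{|f-\mathbb Ef|>t\}\big)\le2\exp(-ct^2n).$$
*If $f\ge0$, the same holds with $(\mathbb Ef^2)^{1/2}$ in place of $\mathbb Ef$.*

*Proof:* Extend $f|_\Omega$ to a $C$-Lipschitz function $\tilde f$ on all matrices, truncated so that $|\tilde f-f_0|\le n^C$. By Hölder's inequality,
$$\|f-\tilde f\|_{L^2}\le2n^C\,\mathbb P(\Omega^c)^{1/4},$$
which is exponentially small. Gaussian concentration gives $\mathbb P(|\tilde f-\mathbb E\tilde f|>t)\le2\exp(-mt^2/2C^2)$. This proves the first claim, and also shows that $\operatorname{Var}f=O(1/n)$. The second claim follows from $0\le(\mathbb Ef^2)^{1/2}-\mathbb Ef\le(\operatorname{Var}f)^{1/2}$. ∎

The next lemma is the main estimate. It holds for all supports at once. Its leading term involves the Frobenius norm of $Z$, while its error involves only the spectral norm.

**Lemma 3.** *Fix $X$. With overwhelming probability, the following holds for all $S$ with $|S|\in\{0,k\}$, all $F\subset\{1,\dots,n\}$, and all $E$. With $\sigma^2=\|Z\|_F^2/(m-|S|)$,*
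$$\Big|\,\|V_{(F)}\|_F-\big(\|X_{(F)}\|_F^2+|F|\sigma^2\big)^{1/2}\Big|\le\Delta:=C\big(\|Z\|_2+\|E\|_F\big).\tag{7}$$
*Moreover, for all $|S|=k$,*
$$\Big|\,\|P_S^\perp AX\|_F-\sqrt{q/m}\,\|Z\|_F\Big|\le C\|Z\|_2.\tag{8}$$

*Proof:* Since $\|W_S\|_2\le C$ on $\Omega$, we may take $E=0$. The case $Z=0$ is trivial. Fix $S$ with $|S|=k$.

For $i\in S$, the row $(W_S)_{(i)}$ is independent of $AZ$. The inverse Wishart mean is $\mathbb E(A_S^*A_S)^{-1}=\frac m{q-1}I$. Hence
$$\mathbb Ev_i^2=x_i^2+\frac{\|Z\|_F^2}{q-1}.$$
For $i\notin S$, the coefficient of $X_{(i)}$ in $V_{(i)}$ has law $\chi_q^2/q$. The coefficient of each other row of $Z$ has second moment $1/q$. All cross moments vanish by sign symmetry of the columns of $A$. Hence
$$\mathbb Ev_i^2=\Big(1+\frac2q\Big)x_i^2+\frac{\|Z\|_F^2-x_i^2}{q}.$$
Summing over $F$ gives
$$0\le\mathbb E\|V_{(F)}\|_F^2-\|X_{(F)}\|_F^2-|F|\sigma^2\le \frac Cn\|Z\|_F^2\le C\|Z\|_2^2 .$$
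For $S=\emptyset$, the second computation applies with $m$ in place of $q$.

Now let $f=\|(X+N_SZ)_{(F)}\|_F/\|Z\|_2$ and $f_0=\|X_{(F)}\|_F/\|Z\|_2$. Lemma 1 and the inequality $\|BZ\|_F\le\|B\|_F\|Z\|_2$ show that Lemma 2 applies. There are at most $4^n$ pairs $(S,F)$, so a union bound with a large constant $t$ proves (7).

The same argument proves (8), because $P_S^\perp AX=P_S^\perp AZ$ has expected squared norm $(q/m)\|Z\|_F^2$. ∎

**Lemma 4.** *For each $\varepsilon>0$ there is $\eta_0(\varepsilon)>0$ with the following property. Fix $\eta\le\eta_0(\varepsilon)$ and a set $S^0$ of size $k$. With overwhelming probability, whenever $|S|=k$, $|S\setminus S^0|\le\eta n$, and $|F|\le3\eta n$, the principal submatrices indexed by $F$ satisfy*
$$\|(N_S)_{F,F}\|_2\le\varepsilon,\qquad \Big\|(W_SW_S^*)_{F,F}-\frac mqI\Big\|_2\le\varepsilon .$$

*Proof:* We have $\mathbb EN_S=0$. The matrix $\mathbb EW_SW_S^*$ is diagonal, with entries $m/(q-1)$ on $S$ and $m/q$ elsewhere. Apply Lemma 2 with $t=\varepsilon/4$ to $h^*N_Sz$ and $h^*W_SW_S^*z$, where $h,z$ range over a $\frac14$-net of the unit sphere of $\mathbb R^F$ with at most $9^{|F|}$ points. The spectral norm of a matrix is at most twice the largest absolute value of its bilinear form on such a net. There are at most $\exp(C\eta_0\log(1/\eta_0)\,n)$ choices of $(S,F,h,z)$, so the union bound succeeds when $\eta_0$ is small. ∎

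### B. Algorithm Specific Results

From now on we work on $\Omega$ and on the event of Lemma 3. Consider one iteration $S\to S'$ with $|S|=k$, and write
$$M=T\setminus S,\qquad J=S\setminus T,\qquad s=|M|=|J|\le s_\star,\qquad e=\|Z\|_F.$$
Primes denote the same quantities for $S'$, and a subscript $j$ denotes them for $T^j$. The quantities $V$, $v_i$, $w_i$, $\sigma$, and $\Delta$ refer to $S$. By (6),
$$w_iv_i\le w_{i'}v_{i'}\qquad\text{for all } i\in M',\ i'\in J'.\tag{9}$$

**Lemma 5.** *Every iteration satisfies the following.*

*(a) $e'\le C(e+\|E\|_F)$.*

*(b) $e'\le C(\sqrt{s'/n}\;e+\Delta)$.*

*(c) On the event of Lemma 4 with $S^0=T$, if $s,s'\le\eta n$, then $e'\le C(\varepsilon e+\|E\|_F)$.*

*(d) $e'^2\le\alpha e^2+C\Delta(e+\Delta)$, where*
$$\alpha=\begin{cases}(\tau^{-2}-1)\,s_\star/q,&\tau\le1,\\[2pt](\tau^2-1)\min\{|M'\setminus M|,\ |J'\setminus J|\}/q,&\tau>1.\end{cases}$$

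*Proof:* By (9), $\|V_{(M')}\|_F\le C\|V_{(J')}\|_F$. Since $X$ vanishes on $J'$, the triangle inequality gives
$$e'\le C\|(V-X)_{(M'\cup J')}\|_F.$$
Together with (5), this proves (a). It also proves (c), on taking $F=M\cup M'\cup J'$ in Lemma 4.

By (7), we have $e'\le\|V_{(M')}\|_F+\Delta$ and $\|V_{(J')}\|_F\le\sqrt{s'}\,\sigma+\Delta$. This proves (b).

For (d), let $r_i=v_i^2-x_i^2-\sigma^2$. When $F\subset M'\cup J'$, the square root in (7) is at most $C(e+\Delta)$, by (b). Therefore $|\sum_{i\in F}r_i|\le C\Delta(e+\Delta)$. Applying this separately to the positive and negative terms gives
$$\sum_{i\in M'\cup J'}|r_i|\le C\Delta(e+\Delta).$$
Match $M'$ with $J'$ by any bijection. For each matched pair, (9) and $x_{i'}=0$ give
$$x_i^2\le\Big(\frac{w_{i'}^2}{w_i^2}-1\Big)\sigma^2+C\big(|r_i|+|r_{i'}|\big).$$
If $\tau\le1$, the coefficient of $\sigma^2$ is at most $\tau^{-2}-1$, and there are at most $s_\star$ pairs. If $\tau>1$, the coefficient equals $\tau^2-1$ when $i\in M'\setminus M$ and $i'\in J'\setminus J$, and is nonpositive otherwise. Sum over the pairs and use $\sigma^2=e^2/q$. ∎

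When the row norms are arbitrary, a few rows can dominate $Z$, and then $\Delta$ is comparable to $e$. The next lemma shows that one iteration removes such rows, unless it leaves few rows missing.

**Lemma 6.** *Let $X$ be $\gamma$-diverse, and let $\gamma\le\eta\le1$. If $s'>\eta n$, then*
$$\|Z'\|_2\le C\Big(\sqrt{\gamma/\eta}+\frac1{\sqrt{\eta n}}\Big)e+C\|E\|_F .$$

*Proof:* Under (D2), $\|Z'\|_2^2\le\|X\|_2^2\le\gamma k\,e'^2/s'\le(\gamma/\eta)e'^2$, and Lemma 5(a) finishes the proof.

Assume (D1). Let $i\in M'$ with $x_i>0$, and put $u=X_{(i)}/x_i$. By (5), (D1), and the Cauchy–Schwarz inequality,
$$v_i\ge\langle V_{(i)},u\rangle\ge\big(1+(N_S)_{ii}\big)x_i-\gamma\|N_S\|_2\,e-C\|E\|_F.$$
If $i\in S$, the coefficient of $x_i$ is $1$. Otherwise it is $(m/q)\|P_S^\perp a_i\|_2^2\ge\sigma_{\min}(A_{S\cup\{i\}})^2\ge c$. On the other hand, (9) gives
$$v_i\le C\|V_{(J')}\|_F/\sqrt{s'}\le C(e+\|E\|_F)/\sqrt{s'}.$$
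Hence $\max_{i\in M'}x_i\le C(\gamma+1/\sqrt{s'})\,e+C\|E\|_F$.

The off-diagonal part of $Z'Z'^*$ has Frobenius norm at most $\gamma e'^2$. Thus $\|Z'\|_2^2\le\max_{i\in M'}x_i^2+\gamma e'^2$, and Lemma 5(a) applies again. ∎

The rest of this subsection concerns $\gamma$-flat signals with $E=0$. In that case
$$e^2=s,\qquad \sigma^2=s/q,\qquad \Delta\le C\sqrt{\gamma n}.$$

**Lemma 7.** *There is $\eta_1>0$ such that, for a flat signal and with overwhelming probability, SHTP recovers $X$ from every support with $s\le\eta_1n$.*

*Proof:* Choose $\varepsilon$ so that $C\varepsilon\le\frac12$ in Lemma 5(c), and let $\eta=\eta_0(\varepsilon)$. For small $\eta_1\le\eta$, Lemma 5(a) gives $s'\le Cs\le\eta n$. Lemma 5(c) then gives $s'\le s/4$. Iterate. ∎

**Theorem 4 (Small Step Sizes).** *Suppose the limiting value of $\tau$ is less than $1$, and fix $\beta>0$. Start SHTP from a fixed set $S^0$ with $|T\setminus S^0|/q$ sufficiently close to $\beta$. For sufficiently small $\gamma$, the following hold with overwhelming probability, with constants that may depend on $\beta$.*

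*(i) If $\beta(\tau^{-2}-1)<1$, then SHTP recovers $X$.*

*(ii) If $\beta(\tau^{-2}-1)>1$, then $|T^j\setminus S^0|\le C\sqrt\gamma\,n$ for all $j$.*

*Proof:* (i) In the first iteration, (9) gives $\tau\|V_{(M')}\|_F\le\|V_{(J')}\|_F$. By (7),
$$\big(\tau\sqrt{1+\sigma^2}-\sigma\big)\sqrt{s'}\le2\Delta.$$
The first factor is bounded below by a positive constant, by hypothesis. Hence $s'\le C\gamma n$, and Lemma 7 applies.

(ii) We show that each exchange of indices lowers the residual by more than the discovery of one true row can account for.

The hypothesis is equivalent to $\beta>\tau^2(1+\beta)$, and also to $(1-\tau^2)(1+\beta)>1$. So there is $c_0>0$ such that, for small $\eta$, every $S$ in the ball $|S\setminus S^0|\le\eta n$ satisfies
$$s\ge c_0n,\qquad\sigma-\tau\sqrt{1+\sigma^2}\ge c_0,\qquad(1-\tau^2)(1+\sigma^2)\ge1+2c_0.\tag{10}$$
Choose $\varepsilon$ small in terms of $c_0$, then $\eta\le\min\{c_0,\eta_0(\varepsilon)\}$, and then $\gamma$ small. Work on the event of Lemma 4 for $S^0$.

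Let $S$ be in the ball. Put $S_+=S'\setminus S$, $S_-=S\setminus S'$, and $p=|S_+|=|S_-|$. Write $V_\pm$ and $W_\pm$ for the corresponding rows of $V$ and $W_S$. The selection rule gives
$$\|V_-\|_F\le\tau\|V_+\|_F.\tag{11}$$
By (7), $\sqrt p\,\sigma-\Delta\le\tau\big(\sqrt{p(1+\sigma^2)}+\Delta\big)$. Thus $p\le C\gamma n\le\eta n\le s$. The set $S_+$ carries the $p$ largest values of $v_i$ outside $S$, and $M$ lies outside $S$. Consequently
$$\|V_+\|_F^2\ge\frac ps\|V_{(M)}\|_F^2\ge p\,\big(1+\sigma^2-C\sqrt\gamma\big).\tag{12}$$

Let $\Phi(S)=\|P_S^\perp Y\|_F^2$, and suppose $p>0$. The rows of $W_-$ span the orthogonal complement of the range of $A_{S\setminus S_-}$ within the range of $A_S$. With $G=W_-W_-^*$, this means that
$$P^\perp_{S\setminus S_-}=P_S^\perp+W_-^*G^{-1}W_-.$$
Using $V_+$ as trial coefficients on $S_+$, we obtain
$$\Phi(S')\le\big\|P_S^\perp(Y-A_{S_+}V_+)\big\|_F^2+\big\|G^{-1/2}\big(V_--(N_S)_{S_-,S_+}V_+\big)\big\|_F^2 .$$
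Since $P_S^\perp A_{S_+}=(q/m)W_+^*$, Lemma 4 shows that the first term is
$$\Phi(S)-\frac{2q}m\|V_+\|_F^2+\frac{q^2}{m^2}\|W_+^*V_+\|_F^2\le\Phi(S)-\Big(\frac qm-\varepsilon\Big)\|V_+\|_F^2.$$
By Lemma 4 and (11), the second term is at most $(q/m+C\varepsilon)(\tau+\varepsilon)^2\|V_+\|_F^2$. Combining these bounds with (10) and (12) gives
$$\Phi(S)-\Phi(S')\ge\frac qm(1-\tau^2-C\varepsilon)\|V_+\|_F^2\ge\frac qm(1+c_0)\,p.\tag{13}$$
This also holds when $p=0$.

By (8), $|\Phi(S)-(q/m)s|\le C\sqrt\gamma\,n$ for every $S$. Suppose $T^0,\dots,T^{j-1}$ lie in the ball, and let $\Pi_j$ be the total number of exchanges in the first $j$ iterations. Summing (13) yields
$$(1+c_0)\Pi_j\le s_0-s_j+C\sqrt\gamma\,n\le \Pi_j+C\sqrt\gamma\,n.$$
Therefore $|T^j\setminus S^0|\le \Pi_j\le (C/c_0)\sqrt\gamma\,n\le\eta n$. So $T^j$ is also in the ball, and induction completes the proof. ∎

**Theorem 5 (Large Step Sizes).** *Suppose that $\kappa(\tau^2-1)>2$ in the limit. There is $\eta>0$ such that, with overwhelming probability, every iteration with $|s-s_\star/2|\le\eta n$ satisfies*
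$$|s'-(s_\star-s)|\le C\gamma n .$$

*Proof:* For small $\eta$ we have $(\tau^2-1)\sigma^2\ge1+c$. Divide the indices into four classes:

| Class | $T\setminus S$ | $(T\cup S)^c$ | $T\cap S$ | $S\setminus T$ |
|---|---|---|---|---|
| Size | $s$ | $n-k-s$ | $k-s$ | $s$ |
| $w_i^2(x_i^2+\sigma^2)$ | $\tau^2(1+\sigma^2)$ | $\tau^2\sigma^2$ | $1+\sigma^2$ | $\sigma^2$ |

The four levels decrease from left to right, with gaps bounded below.

Fix a small constant $c'>0$. Let $F$ be the set of indices in one class for which $v_i>\sqrt{x_i^2+\sigma^2}+c'$. Then (7) gives $c'\sqrt{|F|}\le\Delta$. The same bound holds for deviations downward. Hence, apart from $C\gamma n$ indices, the numbers $w_iv_i$ are ordered by class.

The number of indices selected from each class is therefore within $C\gamma n$ of the number obtained by filling $k$ places from left to right. That procedure takes the whole first class and $\min\{k-s,\ n-k-s\}=s_\star-s$ indices from the second. It takes none from the fourth, because the first three classes contain $n-s\ge k$ indices. Finally, $s'$ is the number selected from the second and fourth classes. ∎

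### C. Proof of Main Results

*Proof of Theorem 1:* Let $\varepsilon\in(0,1)$, to be chosen later. Put $\eta=\min\{\eta_0(\varepsilon),\varepsilon^2\}$ and $\gamma=\varepsilon^2\eta$. Work on the events of Lemmas 1, 3, and 4, with $S^0=T$. The constants $C$ below do not depend on $\varepsilon$.

We first show that
$$\Delta_j\le C(\varepsilon e_{j-2}+\|E\|_F)\qquad(j\ge3).\tag{14}$$
By Lemma 6,
$$\Delta_j\le C(\varepsilon e_{j-1}+\|E\|_F)\qquad\text{if } j\ge2\text{ and } s_j>\eta n.\tag{15}$$
Now suppose $j\ge3$ and $s_j\le\eta n$. If $s_{j-1}\le\eta n$, apply Lemma 5(c). If $s_{j-1}>\eta n$, apply Lemma 5(b), and then (15) at index $j-1$. In both cases,
$$e_j\le C(\varepsilon e_{j-1}+\varepsilon e_{j-2}+\|E\|_F).$$
Since $\|Z_j\|_2\le e_j$, the same bound holds for $\Delta_j$. Lemma 5(a) gives $e_{j-1}\le C(e_{j-2}+\|E\|_F)$, so (14) follows in every case.

Take square roots in Lemma 5(d), and use $\sqrt{\Delta_je_j}\le\sqrt\varepsilon\,e_j+\Delta_j/\sqrt\varepsilon$. With (14) and Lemma 5(a), this gives
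$$e_{j+1}\le\sqrt{\alpha_j}\,e_j+C\sqrt\varepsilon\,e_{j-2}+C\varepsilon^{-1/2}\|E\|_F\qquad(j\ge3),\tag{16}$$
where $\alpha_j\le C$ belongs to the iteration $T^j\to T^{j+1}$.

Define $\mu_n$ by (1), using $s_\star/q$ and $\omega q/m$ in place of their limits. Then $\mu_n\to\mu_\star$. We claim that
$$\sqrt{\alpha_j\alpha_{j+1}}\le\mu_n^2.$$
For $\tau\le1$ this is an equality. For $\tau>1$, the sets $M_{j+1}\setminus M_j$ and $M_{j+2}\setminus M_{j+1}$ are disjoint subsets of $T$. Likewise, $J_{j+1}\setminus J_j$ and $J_{j+2}\setminus J_{j+1}$ are disjoint subsets of $T^c$. Hence $\alpha_j+\alpha_{j+1}\le(\tau^2-1)s_\star/q=2\mu_n^2$, which proves the claim.

Applying (16) twice now gives
$$e_{j+2}\le\mu_n^2e_j+C\sqrt\varepsilon\,e_{j-2}+C\varepsilon^{-1/2}\|E\|_F\qquad(j\ge3).$$
Choose $\varepsilon$ so that $\mu_n^2\mu^2+C\sqrt\varepsilon\le\mu^4$ for all large $n$. Then also $\mu_n^2+C\sqrt\varepsilon\le\mu^2<1$. Whatever $X^0$ is, we have $e_j\le\|X\|_F$ for $1\le j\le4$. Induction therefore gives
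$$e_j\le C_1\big(\mu^j\|X\|_F+\|E\|_F\big),$$
with $C_1$ depending only on $\delta,\rho,\omega,\mu$. Finally, (5) shows that $\|X^j-X\|_F\le C(e_j+\|E\|_F)$. ∎

*Proof of Theorem 2:* We have $\|X^j-X\|_F^2\ge s_j$ and $\|X\|_F^2=k$, so it suffices to show that $s_j\ge cn$.

If $\tau<1$, choose $S$ with $|T\setminus S|=s_\star$. Theorem 4(ii) with $\beta=\kappa$ gives $s_j\ge s_\star-C\sqrt\gamma\,n$ for all $j$.

If $\tau>1$, choose $S$ with $|T\setminus S|=\lfloor s_\star/2\rfloor$. By Theorem 5, the quantity $|s_j-s_\star/2|$ grows by at most $C\gamma n$ per iteration as long as it is at most $\eta n$. It thus stays below $\min\{\eta n,\ s_\star/4\}$ for all $j\le c/\gamma$. ∎

*Proof of Corollary 2:* Here $\tau=1-\rho<1$. If $\rho\le\frac12$, then $\kappa=\rho/(1-\rho)$ and
$$1-\mu_\star^2=1-\frac{\rho^2(2-\rho)}{(1-\rho)^3}=\frac{1-3\rho+\rho^2}{(1-\rho)^3}.$$
This changes sign at $\rho=(3-\sqrt5)/2$. If $\rho>\frac12$, then $\kappa\ge1$ and $\tau^{-2}-1>3$, so $\mu_\star>1$. Now apply Corollary 1 and Theorem 2(i), conditionally on $X$. ∎

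*Proof of Theorem 3:* (i) The first iteration selects the $k$ largest rows of $W_\emptyset Y$. Apply (7) with $S=\emptyset$ and $\sigma^2=k/m$ to the sets $T\setminus T^1$ and $T^1\setminus T$. This gives
$$\big(\sqrt{1+\sigma^2}-\sigma\big)\sqrt{s_1}\le C\sqrt{\gamma n}.$$
Thus $s_1\le C\gamma n$, and Lemma 7 applies.

(ii) Let the amplified row have index $1$, and let $S$ index the $k$ largest of the numbers $|a_i^*a_1|$. These numbers are almost surely distinct, so $T^1=S$ for all sufficiently large $\Lambda$. With overwhelming probability $1\in S$.

For any support containing $1$, equation (5) shows that $v_1\to\infty$ as $\Lambda\to\infty$, while the other $v_i$ do not depend on $\Lambda$. There are finitely many supports. Hence there is a deterministic $\Lambda_0$ such that, with overwhelming probability, every $\Lambda\ge\Lambda_0$ gives $T^1=S$ and $1\in T^j$ for all $j\ge1$.

Let the columns of $U$ be an orthonormal basis of $a_1^\perp$, chosen as a function of $a_1$. Put
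$$\tilde A=\sqrt{\frac m{m-1}}\;U^*[a_2\,|\cdots|\,a_n].$$
This matrix has i.i.d. $\mathcal N(0,1/(m-1))$ entries and is independent of $S$. Let $\tilde X$ be $X$ with its first row deleted; it is $2\gamma$-flat.

For a support containing $1$, eliminate $a_1$ from the least squares problem. The rows $i\ne1$ of $V$ are then exactly those of the problem $(\tilde A,\tilde X)$ with sparsity $k-1$, which has the same $q$. The sets $T^j\setminus\{1\}$ therefore follow rule (6) for that problem, with the same $\tau$, started from $S\setminus\{1\}$.

Given that $1\in S$, the set $S\setminus\{1\}$ is uniformly distributed, by exchangeability. So $|T\setminus S|$ is hypergeometric with mean $(k-1)(n-k)/(n-1)$. By Hoeffding's inequality, $|T\setminus S|/q$ is within any fixed distance of $\kappa_0$ with overwhelming probability. Condition on $S$ and apply Theorem 4 with $\beta=\kappa_0$. ∎
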